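# Instance-optimal PAC-Bayes bounds for Bayesian mixture codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Masegosa's second-order PAC-Bayes bound controls the expected code-length of a Bayesian mixture under model misspecification, but its slack does not vanish as the sample grows. We ask for the best bound that can be computed from the training code-lengths and the KL divergence to the prior. We bound the generalization gap by two explicit terms. One is governed by the inverse predictive probabilities of the training samples. The other is a missing-mass term, and only this term involves the range $B$ of the loss. A lower bound matches their sum up to a universal constant, separately for every finitely supported distribution of training code-lengths in $[0,B/2]$. The upper bound follows from an inequality for a smoothed code, which has leading constant one and needs no upper bound on the loss. Our tools also give the optimal worst-case gap for every bounded loss of the predictive probability.

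## 1 Introduction

When a model class does not contain the data distribution, an average of its members can predict better than any single member. A generalization bound for this situation should therefore apply to the average itself.

Let $D=(x_1,\dots,x_n)$ be an i.i.d. sample from $\nu$, let $p(x|\theta)$ be a model, and let $\pi$ be a prior. A distribution $\rho$ over parameters defines the predictive distribution $p_\rho(x)=\mathbb E_{\rho(\theta)}[p(x|\theta)]$. Its expected and empirical code-lengths are

$$\bar L(\rho)=\mathbb E_\nu\Big[\ln\frac1{p_\rho(x)}\Big],\qquad \hat L(\rho)=\frac1n\sum_{i=1}^n\ln\frac1{p_\rho(x_i)} .$$

For log-losses in $[0,B]$, Masegosa (2019, Theorem 4) bounds $\bar L(\rho)$ by a second-order Jensen inequality followed by a PAC-Bayes inequality. Both steps leave a gap. Contraction arguments avoid the Jensen step, but they give a generalization gap of order $e^B\sqrt{KL(\rho,\pi)/n}$, however well the mixture fits the data.

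We let the bound depend on the *training profile* $\hat\mu_\rho$, the empirical distribution of $p_\rho(x_1),\dots,p_\rho(x_n)$. For a distribution $\mu$ on $[0,1]$ and $\kappa>0$, define

$$S(\mu,\kappa)=\inf_{0<s\le1}\Big\{\frac\kappa s+\mathbb E_{\mu(m)}\Big[\frac{s(1-m)}{m+s}\Big]\Big\},\qquad M(\mu,\kappa)=\inf_{k\ge1}\Big\{k\kappa+\mathbb E_{\mu(m)}[(1-m)^k]\Big\}.$$

Our main result, Theorem 3, states that with probability at least $1-\xi$, for all $\rho$,

$$\bar L(\rho)\le\hat L(\rho)+C\big(S(\hat\mu_\rho,\kappa_\rho)+B\,M(\hat\mu_\rho,\kappa_\rho)\big),\qquad \kappa_\rho=\frac{KL(\rho,\pi)+\ln\frac{\ln(16n)}\xi}{n},\tag{1}$$

where $C$ is universal. The first term does not involve $B$, and it satisfies

$$S(\hat\mu_\rho,\kappa)\le2\sqrt{\frac\kappa n\sum_{i=1}^n\Big(\frac1{p_\rho(x_i)}-1\Big)}+\kappa .$$

For example, if all training probabilities are at least $\tau$ and $\kappa_\rho\le1$, the gap is at most of order $\sqrt{\kappa_\rho/\tau}+(B\kappa_\rho/\tau)\ln(e/\kappa_\rho)$.

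Theorem 4 shows that (1) is attained, up to a universal constant, for each finitely supported profile whose code-lengths are at most $B/2$. This is the sense in which the bound is instance-optimal.

Behind (1) is Theorem 2, which also covers unbounded log-losses. For fixed $s\in(0,1]$, it gives with probability at least $1-\xi$, for all $\rho$,

$$\mathbb E_\nu\Big[\ln\frac{1+s}{p_\rho(x)+s}\Big]\le\hat L(\rho)+C\,\frac{KL(\rho,\pi)+\ln(2/\xi)}{sn}.$$

The proof has two main steps. First, functions of $1,2,4,\dots$ posterior draws can share a single KL term (Lemma 3). Second, all predictive probabilities can be located within a constant factor, at an entropy cost that is summable over scales (Lemmas 5 and 6). Section 5 derives a learning rule and treats general losses.

## 2 Background

Throughout, $C$ is a universal constant that may change from line to line, and $|\cdot|$ is the Euclidean norm. We write $\mathrm{kl}(a,b)$ for the divergence between Bernoulli distributions. It satisfies

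$$(\sqrt a-\sqrt b)^2\le\mathrm{kl}(a,b)\le\frac{(a-b)^2}{b(1-b)} .\tag{2}$$

### 2.1 PAC-Bayesian analysis

We use the change-of-measure inequality $\mathbb E_\rho f-KL(\rho,\pi)\le\ln\mathbb E_\pi e^f$ and the following standard bound.

**Theorem 1** (from Catoni, 2007, Theorem 1.2.6). *Let $\ell(\theta,x)\in[0,1]$. With probability at least $1-\xi$, for all $\rho$,*

$$\mathbb E_\rho\mathbb E_\nu[\ell(\theta,x)]\le2\Big(\frac1n\sum_i\mathbb E_\rho[\ell(\theta,x_i)]+\frac{KL(\rho,\pi)+\ln(1/\xi)}n\Big).$$

### 2.2 The second-order bound

Theorem 4 of Masegosa (2019) has the form

$$\bar L(\rho)\le c_B\Big(\frac1n\sum_i\mathbb E_\rho\Big[\ln\frac1{p(x_i|\theta)}\Big]-\hat V(D,\rho)+\frac{2KL(\rho,\pi)+\ln(1/\xi)}n\Big)+A.\tag{3}$$

Here $c_B\ge B$, $A\ge B/2$, and $\hat V$ is a normalized posterior variance of the likelihood. The first two terms in the bracket sum to at least $\hat L(\rho)$. We use (3) only for comparison.

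### 2.3 Random signs

The letter $\epsilon$ denotes a vector of independent uniform signs. Khintchine's inequality states that $|v|\le\sqrt2\,\mathbb E|\langle\epsilon,v\rangle|$ (Szarek, 1976). Maurey (1991, Theorem 3) proved that every convex $f:\mathbb R^n\to\mathbb R$ satisfies

$$\mathbb E\exp\Big(\inf_y\big\{f(y)+|\epsilon-y|^2/16\big\}\Big)\cdot\mathbb Ee^{-f(\epsilon)}\le1 .$$

**Lemma 1.** *Let $(a_t,v_t)$ be a family in $\mathbb R\times\mathbb R^n$, with $a_t$ bounded above and $v_t$ bounded. If $\mathbb E\sup_t\{a_t+\langle\epsilon,v_t\rangle\}\le0$, then*

$$\mathbb E\exp\sup_t\{a_t+\langle\epsilon,v_t\rangle-4|v_t|^2\}\le1 .$$

**Proof.** Take $f(y)=\sup_t\{a_t+\langle y,v_t\rangle\}$. The infimum in Maurey's inequality is at least $a_t+\langle\epsilon,v_t\rangle-4|v_t|^2$ for every $t$. Also, $\mathbb Ee^{-f}\ge e^{-\mathbb Ef}\ge1$. □

## 3 The learning problem

The parameter space $\Theta$ is a Borel subset of a Euclidean space, and $p(x|\theta)$ is jointly measurable. The prior does not depend on the data.

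**Assumption 1.** The samples are i.i.d. from $\nu$.

**Assumption 2.** $p(x|\theta)\le1$ for all $\theta$ and all $x$ in the support of $\nu$.

**Assumption 3.** For some $B\ge1$, $p(x|\theta)\ge e^{-B}$ for all such $\theta$ and $x$.

Assumptions 2 and 3 together are the bounded log-loss assumption behind (3). We assume no relation between $\nu$ and the model.

It suffices to consider posteriors with finite KL divergence. Since $L^1(\pi)$ is separable, the suprema over $\rho$ below reduce to countable suprema and are measurable.

For $s\ge0$ and $m\in[0,1]$, put

$$\phi_s(m)=\ln\frac{1+s}{m+s},\qquad h_s(m)=\frac{1-m}{m+s},\qquad\text{so that}\qquad-\partial_s\phi_s=\frac{h_s}{1+s}.\tag{4}$$

Write $\hat{\mathbb E}$ for the sample average. The smoothed code-lengths are $\bar L_s(\rho)=\mathbb E_\nu\phi_s(p_\rho)$ and $\hat L_s(\rho)=\hat{\mathbb E}\phi_s(p_\rho)$. They are nonincreasing in $s$, and at $s=0$ they equal $\bar L(\rho)$ and $\hat L(\rho)$.

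## 4 The generalization gap

In Sections 4.1–4.3 we fix measurable functions $q_1,\dots,q_n:\Theta\to[0,1]$. We also fix a finite probability space $(\Omega,P)$ with no null points, and posteriors $\rho_\omega$ indexed by $\omega\in\Omega$. Put

$$m_i(\omega)=\mathbb E_{\rho_\omega}[q_i],\qquad K=\mathbb E_P[KL(\rho_\omega,\pi)].$$

### 4.1 The width of a family of posteriors

For a vector-valued function $Z$ on $\Omega$, define

$$W(Z)=\inf_{c:\Omega\to\mathbb R}\Big\{\mathbb E_Pc+\mathbb E_\epsilon\max_\omega\big(\langle\epsilon,Z(\omega)\rangle-c(\omega)\big)\Big\}.$$

We write $H(\mathcal A)$ for the entropy of a partition $\mathcal A$ of $\Omega$.

**Lemma 2.**

*(a) $W(aZ)=|a|W(Z)$ and $W(Z+Z')\le W(Z)+W(Z')$. The width of the concatenation $(Z,Z')$ is also at most $W(Z)+W(Z')$.*

*(b) If $Z$ is constant on the cells of $\mathcal A$, then $W(Z)\le\sqrt{2H(\mathcal A)\,\mathbb E_P|Z|^2}$.*

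*(c) Let $Y=(Y_i)_i$ with each $Y_i$ vector-valued. If $|Z_i(\omega)-Z_i(\omega')|\le|Y_i(\omega)-Y_i(\omega')|$ for all $i,\omega,\omega'$, then $W(Z)\le\sqrt2\,W(Y)$.*

*(d) If $P$ is uniform on $\Omega=\{-1,1\}^n$, then $\mathbb E_P\langle\omega,Z(\omega)\rangle\le W(Z)$.*

**Proof.** For (a), scale or add the functions $c$ and use the symmetry of $\epsilon$. For (d), evaluate the maximum at $\omega=\epsilon$.

For (b), take $c=\lambda^{-1}\ln(1/P(A))+\lambda|Z|^2/2$ on each cell $A$. Since $\mathbb Ee^{\lambda\langle\epsilon,v\rangle}\le e^{\lambda^2|v|^2/2}$, the expected maximum is at most $\lambda^{-1}\ln\sum_AP(A)=0$. Now optimize over $\lambda>0$.

Part (c) is the contraction argument of Maurer (2016). Given $f:\Omega\to\mathbb R$, let $\omega$ maximize $f+Z_i$ and let $\omega'$ maximize $f-Z_i$. Then

$$\mathbb E\max(f+\epsilon_iZ_i)\le\frac{f(\omega)+f(\omega')+|Y_i(\omega)-Y_i(\omega')|}2\le\mathbb E\max\big(f+\sqrt2\langle\epsilon',Y_i\rangle\big),$$

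where $\epsilon'$ consists of fresh signs. The last step uses Khintchine's inequality, the identity $2\max(a,b)=a+b+|a-b|$, and the bound $\mathbb E|a+X|\ge\mathbb E|X|$ for symmetric $X$. Apply this to one coordinate at a time, with $c$ fixed. □

### 4.2 One KL term for all orders

The second-order bound uses two posterior draws and pays $2KL$. Treating each number of draws separately would cost one KL term per scale. The next lemma pays only once.

**Lemma 3.** *For $0\le j\le J$, let $f_{ij}:\Theta^{2^j}\to\mathbb R$ be bounded and measurable, and put $Y_{ij}(\omega)=\mathbb E_{\rho_\omega^{\otimes2^j}}[f_{ij}]$. Then*

$$W(Y)\le\Big(2K\sum_{i,j}2^j\,\mathbb E_P\mathbb E_{\rho_\omega^{\otimes2^j}}[f_{ij}^2]\Big)^{1/2}.$$

**Proof.** Fix $\lambda>0$ and set

$$e_j=\exp\sum_i\Big(2^j\lambda\epsilon_{ij}f_{ij}-\tfrac12 4^j\lambda^2f_{ij}^2\Big).$$

At each point of $\Theta^{2^j}$ we have $\mathbb E_\epsilon e_j\le1$. Define finite measures on $\Theta^{2^j}$ recursively by

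$$\Pi_0=e_0\,\pi,\qquad\Pi_j=e_j\,(\Pi_{j-1}\otimes\Pi_{j-1}),$$

and let $\zeta_j$ be the total mass of $\Pi_j$. Conditionally on the signs of levels below $j$, the mean of $\zeta_j$ is at most $\zeta_{j-1}^2$. Jensen's inequality and induction give $\mathbb E[\zeta_J^{2^{-J}}]\le\mathbb E\zeta_0\le1$.

The density of $\Pi_J$ with respect to $\pi^{\otimes2^J}$ is a product. For each $j$, it contains one copy of $e_j$ on each of the $2^{J-j}$ consecutive blocks of length $2^j$. Change measure to $\rho^{\otimes2^J}$ and divide by $2^J$. For every $\rho$ this gives

$$\sum_{i,j}\mathbb E_{\rho^{\otimes2^j}}\Big[\lambda\epsilon_{ij}f_{ij}-\tfrac12 2^j\lambda^2f_{ij}^2\Big]-KL(\rho,\pi)\le\ln\big(\zeta_J^{2^{-J}}\big).$$

The right side has nonpositive expectation. In the definition of $W$, take

$$c(\omega)=\frac{KL(\rho_\omega,\pi)}\lambda+\frac\lambda2\sum_{i,j}2^j\,\mathbb E_{\rho_\omega^{\otimes2^j}}[f_{ij}^2],$$

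and optimize over $\lambda$. □

We will apply Lemma 3 to the products

$$u_{ij}=\prod_{r=1}^{2^j}\big(1-q_i(\theta_r)\big)\in[0,1].$$

Their posterior means are $(1-m_i)^{2^j}$, and these means separate different values of $m_i$.

**Lemma 4.** *Let $0\le b<a\le1$, and let $k$ be the power of two in $(\frac1{2a},\frac1a]$. Then $(1-b)^k-(1-a)^k\ge k(a-b)/e$.*

**Proof.** The case $k=1$ is immediate. Otherwise, use the mean value theorem and $(1-a)^{k-1}\ge(1-1/k)^{k-1}\ge1/e$. □

### 4.3 Locating the predictive probabilities

These means will control changes of $\ln m_i$ up to a constant size. To control larger changes, we approximate $\ln m_i$ uniformly using nested partitions. For nonempty $A\subseteq\Omega$, write $\rho_A=\mathbb E_P[\rho_\omega\mid A]$.

**Lemma 5.** *There are successively finer partitions $\mathcal A_0=\{\Omega\},\mathcal A_1,\dots$ such that*

$$\sum_{l\ge1}4^{-l}H(\mathcal A_l)\le\tfrac43K,\tag{5}$$

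*and, for all $l\ge0$, $A\in\mathcal A_l$ and nonempty $F\subseteq A$,*

$$KL(\rho_F,\rho_A)\le4^{-l}\ln\frac e{P(F\mid A)}.\tag{6}$$

**Proof.** Put $I(\mathcal A)=\sum_{A\in\mathcal A}P(A)KL(\rho_A,\pi)$. By convexity, $0\le I\le K$. For $l\ge1$, let $\mathcal A_l$ maximize $I-4^{-l}H$ among the refinements of $\mathcal A_{l-1}$. Then

$$4^{-l}\big(H(\mathcal A_l)-H(\mathcal A_{l-1})\big)\le I(\mathcal A_l)-I(\mathcal A_{l-1}).$$

The left sides sum to $\frac34\sum_l4^{-l}H(\mathcal A_l)$, and the right sides sum to at most $K$. This proves (5).

For (6), we may assume $\alpha=P(F\mid A)<1$. Splitting $A$ into $F$ and $A\setminus F$ increases $I$ by

$$P(A)\big[\alpha KL(\rho_F,\rho_A)+(1-\alpha)KL(\rho_{A\setminus F},\rho_A)\big].$$

It increases $H$ by at most $P(A)\,\alpha\ln(e/\alpha)$. Maximality gives (6) for $l\ge1$. For $l=0$, use $\rho_F\le\rho_A/\alpha$. □

For the rest of this subsection, assume that all $m_i(\omega)$ are positive, and put

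$$\ell_i=\ln\frac1{m_i},\qquad\mathcal V=\sum_i\mathbb E_P\Big[\frac{1-m_i}{m_i}\Big].$$

**Lemma 6.** *There is $N:\Omega\to\mathbb R^n$ with $|N_i-\ell_i|\le27$ everywhere and $W(N)\le C\sqrt{K\mathcal V}$.*

**Proof.** We treat one coordinate and omit its index until the last step. Put

$$t_l=4^{-l},\qquad a_l=\mathbb E_P[m\mid\mathcal A_l],\qquad y_l=\sqrt{a_l}+2^{-l},\qquad z_l=2^ly_l\ge1,\qquad T_l=\ln\frac1{y_l}.$$

*Step 1: tails of the increments.* Fix $A\in\mathcal A_l$. Since $q$ takes values in $[0,1]$, data processing and (6) give, for nonempty $F\subseteq A$,

$$P(F\mid A)\le\exp\big(1-4^l\,\mathrm{kl}(\mathbb E_P[m\mid F],a_l)\big).\tag{7}$$

Taking singletons shows that $a_l\to m$ everywhere, so $T_l\to\ell/2$.

If $F$ is a union of cells of $\mathcal A_{l+1}$, then $\mathbb E_P[m\mid F]=\mathbb E_P[a_{l+1}\mid F]$. Apply (7) and (2) to the upper and lower level sets of $a_{l+1}$ in $A$. This shows that $U=2^l|\sqrt{a_{l+1}}-\sqrt{a_l}|$ satisfies $P(U\ge u\mid A)\le2e^{1-u^2}$. Hence each fixed conditional moment of $Q=4(U+1)^2$ is bounded by a universal constant.

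Let $\Delta_l=T_{l+1}-T_l$. We claim that

$$|\Delta_l|\le Q/z_l.\tag{8}$$

Note that $|y_{l+1}-y_l|\le2^{-l}(U+1)$. If $y_{l+1}\ge y_l/2$, this gives $|\Delta_l|\le2(U+1)/z_l$. Otherwise $U+1>z_l/2$. In that case $y_{l+1}\ge2^{-l-1}$ gives $0<\Delta_l\le\ln(2z_l)\le z_l\le Q/z_l$.

*Step 2: an approximation that rarely moves.* Call step $l$ *large* if $|\Delta_l|>1/(2\sqrt{z_l})$, and *small* otherwise. Set $T'_0=T_0$. Put $T'_{l+1}=T_{l+1}$ after a large step, and $T'_{l+1}=T'_l$ after a small step.

A small step has $z_{l+1}=2z_le^{-\Delta_l}\ge2e^{-1/2}z_l\ge1.21z_l$. Along any run of small steps, the values $|\Delta_l|$ therefore sum to at most $\frac12\sum_{r\ge0}1.1^{-r}<6$. Thus $|T'_l-T_l|\le6$ always.

Put $N^{(l)}=\max(T'_l-7,0)$. This function is constant on the cells of $\mathcal A_l$. Since $-\ln2\le T_l\le l\ln2$, it satisfies

$$|N^{(l)}-T_l|\le13,\qquad0\le N^{(l)}\le l.$$

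Moreover, $N^{(l)}=0$ whenever $a_l\ge1/2$, because then $T_l<1$.

*Step 3: the size of its moves.* We show that

$$4^l\,\mathbb E_P\big[(N^{(l+1)}-N^{(l)})^2\mid A\big]\le C\,\frac{t_l(1-a_l)}{(a_l+t_l)^2}.\tag{9}$$

The increment is zero at a small step. At a large step it is at most $Q+6$ in absolute value, and (8) gives $2Q>\sqrt{z_l}$. Therefore

$$(N^{(l+1)}-N^{(l)})^2\le(Q+6)^2(2Q)^8z_l^{-4}.$$

Since $4^lz_l^{-4}=t_l/y_l^4\le t_l/(a_l+t_l)^2$, this proves (9) when $a_l\le15/16$.

Suppose $a_l>15/16$. Then the increment is at most $l+1$, and it vanishes unless $a_{l+1}<1/2$. For $l\ge1$, inequality (7) gives

$$P(a_{l+1}<\tfrac12\mid A)\le e\big(4a_l(1-a_l)\big)^{4^l/2}\le16e(1-a_l)2^{-4^l}.$$

For $l=0$, the final bound follows from Markov's inequality applied to $1-a_1$. Since $4^l(l+1)^22^{-4^l}\le Ct_l$ and $a_l+t_l\le2$, we again obtain (9).

*Step 4: summation.* The function $a\mapsto(1-a)/(a+t)^2$ is convex on $[0,1]$. Also,

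$$\sum_l\frac{t_l}{(m+t_l)^2}\le\sum_{t_l\le m}\frac{t_l}{m^2}+\sum_{t_l>m}\frac1{t_l}\le\frac8{3m}.$$

Now regard $N^{(l)}$ as a vector in $\mathbb R^n$. Jensen's inequality and (9) yield

$$\sum_l4^{l+1}\,\mathbb E_P|N^{(l+1)}-N^{(l)}|^2\le C\mathcal V .$$

Choose $l_*$ so that $|T_{l_*}-\ell/2|\le1/2$ for every coordinate and every $\omega$. Then $N=2N^{(l_*)}$ is within $27$ of $\ell$ in each coordinate. The vector $N^{(0)}$ is constant, so its width is zero. By Lemma 2(a,b), the Cauchy–Schwarz inequality and (5),

$$W(N)\le2\sum_{l<l_*}\sqrt{2H(\mathcal A_{l+1})\,\mathbb E_P|N^{(l+1)}-N^{(l)}|^2}\le C\sqrt{K\mathcal V}.\qquad\square$$

**Lemma 7.** *There is a universal constant $C_0$ such that $W(\ell)\le C_0\sqrt{K\mathcal V}$.*

**Proof.** Choose $J$ with $2^J\ge1/m_i(\omega)$ for all $i$ and $\omega$. Put $Y_i=\big((1-m_i)^{2^j}\big)_{0\le j\le J}$. We have $u_{ij}^2\le u_{ij}$ and

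$$\sum_j2^j(1-m)^{2^j}\le2\sum_{k\ge1}(1-m)^k=\frac{2(1-m)}m .$$

Lemma 3 therefore gives $W(Y)\le2\sqrt{K\mathcal V}$.

Consider two points of $\Omega$, and mark values at the second by a prime. Lemma 4 gives

$$|Y_i-Y_i'|\ge\frac{1-e^{-|\ell_i-\ell_i'|}}{2e}\ge\frac{\min(1,|\ell_i-\ell_i'|)}{4e}.$$

With $N$ from Lemma 6, it follows that

$$|\ell_i-\ell_i'|\le|N_i-N_i'|+54\min(1,|\ell_i-\ell_i'|)\le C\,|(N_i,Y_i)-(N_i',Y_i')| .$$

By Lemma 2(a,c), $W(\ell)\le C\,(W(N)+W(Y))$. □

### 4.4 The gap for smoothed codes

**Theorem 2.** *There is a universal constant $C_2$ with the following property. Under Assumptions 1 and 2, fix $s\in(0,2]$ and $\xi\in(0,1)$. With probability at least $1-\xi$, for all $\rho$,*

$$\max\big\{\bar L_{2s}(\rho)-\hat L_s(\rho),\ \hat L_{2s}(\rho)-\bar L_s(\rho)\big\}\le C_2\,\frac{KL(\rho,\pi)+\ln(2/\xi)}{sn}.$$

*This holds even if $p(\cdot|\theta)$ is not normalized.*

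**Proof.** Put $u=3s/2$, $F_\rho=\phi_u(p_\rho)$ and $G_\rho=h_u(p_\rho)$. Since $F_\rho\ge0$, we have $F_\rho^2\le e^{F_\rho}-1=G_\rho$.

Fix the sample and $\lambda>0$. We first show that

$$\mathbb E_\epsilon\sup_\rho\Big\{\lambda\sum_i\epsilon_iF_\rho(x_i)-\frac{C_0^2\lambda^2}4\sum_iG_\rho(x_i)-KL(\rho,\pi)\Big\}\le0 .\tag{10}$$

For each sign vector $\omega$, choose $\rho_\omega$ within $\eta$ of the supremum. Apply Lemmas 2(d) and 7 with $q_i=(p(x_i|\cdot)+u)/(1+u)$. For this choice, $\ell_i=F_{\rho_\omega}(x_i)$ and $(1-m_i)/m_i=G_{\rho_\omega}(x_i)$. The left side of (10) is thus at most

$$\eta+C_0\lambda\sqrt{K\mathcal V}-C_0^2\lambda^2\mathcal V/4-K\le\eta .$$

Letting $\eta\to0$ proves (10).

Put $C_1=4+C_0^2/4$. By Lemma 1, the variable

$$\Phi(D,\epsilon)=\sup_\rho\Big\{\lambda\sum_i\epsilon_iF_\rho(x_i)-C_1\lambda^2\sum_iG_\rho(x_i)-KL(\rho,\pi)\Big\}$$

satisfies $\mathbb E_\epsilon e^\Phi\le1$. For either choice of sign, define

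$$\Psi=\sup_\rho\big\{\pm\lambda n(\mathbb E_\nu-\hat{\mathbb E})F_\rho-C_1\lambda^2n(\mathbb E_\nu+\hat{\mathbb E})G_\rho-2KL(\rho,\pi)\big\}.$$

To bound $\mathbb Ee^{\Psi/2}$, use Jensen's inequality to replace $\mathbb E_\nu$ by the average over an independent sample $D'$. Then swap each pair $x_i,x_i'$ at random, which leaves the $G_\rho$ terms unchanged. Splitting the supremum and applying Cauchy–Schwarz gives

$$\mathbb Ee^{\Psi/2}\le\mathbb Ee^{(\Phi(D',\epsilon)+\Phi(D,-\epsilon))/2}\le1 .$$

By Markov's inequality, with probability at least $1-\xi$, for all $\rho$,

$$|(\mathbb E_\nu-\hat{\mathbb E})F_\rho|\le C_1\lambda(\mathbb E_\nu+\hat{\mathbb E})G_\rho+\frac{2(KL(\rho,\pi)+\ln(2/\xi))}{\lambda n}.\tag{11}$$

For $v\in[s,2s]$ we have $h_v\ge\frac34h_u$ and $1+v\le5$. Integrating (4) gives

$$\phi_{2s}\le\phi_u-\tfrac{3s}{40}h_u,\qquad\phi_u+\tfrac{3s}{40}h_u\le\phi_s .$$

Take $\lambda=3s/(40C_1)$ in (11) and rearrange. □

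### 4.5 The gap for the Bayesian mixture code

**Theorem 3.** *Under Assumptions 1–3, for every $\xi\in(0,1)$, with probability at least $1-\xi$, for all $\rho$,*

$$\bar L(\rho)\le\hat L(\rho)+C\big(S(\hat\mu_\rho,\kappa_\rho)+B\,M(\hat\mu_\rho,\kappa_\rho)\big),$$

*where $\kappa_\rho$ is defined in (1) and $C$ is universal.*

**Proof.** Write $\kappa=\kappa_\rho$, and note that $\kappa\ge1/n$. Apply Theorem 2 to every power of two $s\in[1/(4n),2]$. For every power of two $k\in[1,2n]$, apply Theorem 1 with prior $\pi^{\otimes k}$, posterior $\rho^{\otimes k}$ and loss $\prod_{r\le k}(1-p(x|\theta_r))$. There are at most $C\ln(16n)$ applications. By a union bound, with probability at least $1-\xi$, for all these $s,k$ and all $\rho$,

$$\bar L_{2s}\le\hat L_s+\frac{C\kappa}s,\qquad\hat L_{2s}\le\bar L_s+\frac{C\kappa}s,\qquad\mathbb E_\nu(1-p_\rho)^k\le2\hat{\mathbb E}(1-p_\rho)^k+Ck\kappa.\tag{12}$$

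Take such $s$ and $k$ with $1/(2n)\le s\le1/k$. By (4),

$$sh_s\le6(\phi_s-\phi_{2s}),\qquad\phi_{s/2}-\phi_{4s}\le7sh_s .$$

Let $m\in[e^{-B},1]$. If $m\ge s/2$, then $\phi_0-\phi_s\le sh_0\le3sh_s$. If $m<s/2$, then $(1-m)^k\ge1/2$ and $\phi_0-\phi_s\le B$. In both cases,

$$\phi_0\le\phi_s+18(\phi_s-\phi_{2s})+2B(1-m)^k .$$

Take expectations under $\nu$. By (12), $\bar L_s\le\hat L+C\kappa/s$ and $\bar L_s-\bar L_{2s}\le\hat L_{s/2}-\hat L_{4s}+C\kappa/s$. Hence

$$\bar L-\hat L\le C\Big(\frac\kappa s+\hat{\mathbb E}[sh_s(p_\rho)]\Big)+CB\big(k\kappa+\hat{\mathbb E}(1-p_\rho)^k\big).\tag{13}$$

It remains to extend (13) to all real $s\in(0,1]$ and $k\ge1$. If $s<1/n$, the first bracket is at least $\max(1,\kappa)$, while at $s=1$ it is at most $1+\kappa$. The same holds for the second bracket, comparing $k>n$ with $k=1$. So we may assume $s\ge1/n$ and $k\le n$, losing a factor of two.

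Since $sh_s$ is nondecreasing in $s$, rounding $s$ down and $k$ up to powers of two loses at most another factor of two. Finally, replacing $s$ by $\min(s,1/k)$ adds at most $k\kappa\le Bk\kappa$ to the first bracket. Taking both infima proves the theorem. □

The choice $s=k=1$ gives $S+BM\le(1+B)(1+\kappa)$. So the slack in Theorem 3 is never more than a universal multiple of the slack in (3). It tends to zero with $\kappa$, whereas the slack in (3) is always at least $B/2$.

### 4.6 Optimality for each profile

Our examples are *cell models*. Fix $\beta\in[0,1)$. Let $\nu$ be uniform on $[0,1/2]$, and cut this interval into finitely many cells. A parameter assigns a value in $\{\beta,1\}$ to each cell. The density $p(\cdot|\theta)$ takes that value on the cell, and its remaining mass is uniform on $(1/2,3/2]$. These models are misspecified, because $\nu$ has density $2$.

Priors and posteriors are product measures, specified by their means on the cells. A cell with posterior mean $a$ and prior mean $b$ contributes

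$$d(a,b)=\mathrm{kl}\Big(\frac{a-\beta}{1-\beta},\frac{b-\beta}{1-\beta}\Big)\le\frac{(a-b)^2}{(b-\beta)(1-b)}$$

to the KL divergence.

**Theorem 4.** *Fix $1\le R\le B$ and a finitely supported distribution $\mu$ on $[e^{R-B},1]$. Let $\kappa=\kappa_n\in(0,1]$ satisfy $n\kappa\to\infty$. For each $n$ there are a problem satisfying Assumptions 1–3, a prior, and a rule $D\mapsto\rho_D$ with the following properties. The values $p_{\rho_D}(x_i)$ are i.i.d. with law $\mu$, and with probability tending to one,*

$$KL(\rho_D,\pi)\le n\kappa,\qquad\bar L(\rho_D)-\hat L(\rho_D)\ge\frac{S(\mu,\kappa)+R\,M(\mu,\kappa)}{17}.$$

**Proof.** Take $\beta=e^{-B}$. Constants in $O(\cdot)$ may depend on $\mu$ and $B$.

Give each atom $m$ of $\mu$ a region of $\nu$-mass $w=\mu(\{m\})$. We will choose parameters $\gamma,r,m_0,m'$ for each atom, with $m'\le m$. Cut a fraction $\gamma$ of its region into $\lceil n\gamma w/r\rceil$ equal cells, each with prior mean $m_0$. Such a cell has posterior mean $m$ if it contains a sample, and $m'$ if it is empty. The rest of the region is one cell, with prior and posterior mean $m$. The training probabilities are then i.i.d. with law $\mu$.

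For each atom with $\gamma>0$, our choices will have either $r=1$ and $n\gamma\to\infty$, or $\gamma=1$ and $r=O(\ln n)$. Each of its small cells is therefore empty with probability $(1+o(1))e^{-r}$. The variable

$$X=\bar L(\rho_D)-\mathbb E_\mu\ln\frac1m$$

is the sum of $\nu(\text{cell})\ln(m/m')$ over the empty small cells. Its mean is $(1+o(1))\Gamma$, where

$$\Gamma=\mathbb E_\mu\big[\gamma e^{-r}\ln(m/m')\big].$$

Emptiness indicators of different cells are negatively correlated. So a sum of them with weights in $[0,v]$ has variance at most $v$ times its mean. In particular, $X/\Gamma\to1$ in probability whenever the weights are $o(\Gamma)$.

Put $f(s)=\mathbb E_\mu[sh_s(m)]$ and $g(k)=\mathbb E_\mu(1-m)^k$. We use three choices. In the first two, $\gamma=1$ and $m_0=m$ for atoms $m<1$, while $\gamma=0$ for $m=1$.

*(i) A small shift.* Suppose $f(1)\ge\kappa$, and choose $s\in(0,1]$ with $sf(s)=\kappa$. Take $r=1$ and $m'=m(1-\delta)$, where $\delta=sh_s(m)/2\le1/2$. Since $\beta\le m/2$, this is allowed, and

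$$d(m',m)\le\frac{2m\delta^2}{1-m}\le s\delta .$$

Thus $KL\le(1+o(1))n\kappa/2$. Also $\Gamma\ge f(s)/(2e)\ge S/(4e)$, because $S\le\kappa/s+f(s)=2f(s)$. The weights in $X$ are $O(\Gamma/n)$.

*(ii) Missing mass.* Suppose $g(1)\ge\kappa$, and choose $k\ge1$ with $g(k)=k\kappa$. Since $g$ decays exponentially, $k=O(\ln n)$. Take $m'=\beta$ and $r=k\ln\frac1{1-m}$. For some $\eta<1$ depending only on $\mu$ and $B$,

$$d(\beta,m)=\ln\frac{1-\beta}{1-m}\le\eta\,\frac rk .$$

The KL divergence is a sum over empty cells with weights $O(1)$. Its mean is at most $(1+o(1))\eta\,ng(k)/k=(1+o(1))\eta\,n\kappa$, and its variance is $O(n\kappa)$. So it is at most $n\kappa$ with probability tending to one. Moreover, $\Gamma\ge Rg(k)\ge RM/2$. The weights in $X$ are $O(k/n)=o(k\kappa)$, hence $o(\Gamma)$.

*(iii) Memorization.* Take $\gamma=\kappa$, $r=1$, $m_0=(1+\beta)/2$ and $m'=\beta$ for every atom. Each small cell costs at most $\ln2$, so $KL\le(1+o(1))n\kappa\ln2$. Here $\Gamma\ge R\kappa/e$, and the weights in $X$ are $O(1/n)=o(\Gamma)$.

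For each $n$, use the available choice with the largest $\Gamma$. Choice (iii) is always available. If (i) is not, then $S\le2\kappa$. If (ii) is not, then $M\le2\kappa$. In every case $S\le4e\Gamma$ and $RM\le2e\Gamma$, so $S+RM\le6e\Gamma$.

Finally, consider $\hat L(\rho_D)-\mathbb E_\mu\ln(1/m)$. It vanishes if $\mu$ is concentrated at $1$. Otherwise it is $O(n^{-1/2})$ in probability, while $S\ge\sqrt{2\kappa\,\mathbb E_\mu(1-m)}$. It is therefore $o(\Gamma)$ in probability. Since $6e<17$, the theorem follows. □

Take $B\ge2$ and $R=B/2$. Suppose a bound on the gap depends only on the training profile and a KL budget, and holds for all problems with confidence $1-\xi$. By Theorem 4, on a profile drawn from $\mu$ it must be at least $(S+BM)/34$ with probability at least $1-\xi-o(1)$. The empirical weights of the atoms converge to their true weights, so replacing $\mu$ by $\hat\mu_\rho$ changes $S$ and $M$ by factors tending to one. For fixed $\xi$ and KL budgets between $\ln\ln n$ and $n$, Theorem 3 is thus optimal at each such $\mu$, up to a universal constant.

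## 5 Learning with the new bounds

### 5.1 Minimizing the smoothed bound

Theorem 2 gives a convex learning objective that needs neither Assumption 2 nor Assumption 3. Suppose only that $p(x|\theta)\le\bar p(x)$ for a positive function with $\Sigma=\int\bar p<\infty$. The least possible $\Sigma$ is the Shtarkov integral of the model. Define the normalized code

$$p_{\rho,s}=\frac{p_\rho+s\bar p}{1+s\Sigma}.$$

**Corollary 1.** *Under Assumption 1, fix $s\in(0,1]$. Let $\hat\rho$ minimize $\hat{\mathbb E}\ln(1/p_{\rho,2s})+C_2KL(\rho,\pi)/(sn)$. With probability at least $1-\xi$,*

$$KL(\nu,p_{\hat\rho,4s})\le\inf_\rho\Big\{KL(\nu,p_\rho)+2C_2\frac{KL(\rho,\pi)+\ln(4/\xi)}{sn}\Big\}+4s\Sigma .$$

**Proof.** Define $\bar L_s$ and $\hat L_s$ using the likelihood $p/\bar p$. We have

$$\ln\frac{\bar p}{p_{\rho,s}}=\phi_s\Big(\frac{p_\rho}{\bar p}\Big)+\ln\frac{1+s\Sigma}{1+s}.$$

Put $\Lambda(\rho)=C_2(KL(\rho,\pi)+\ln(4/\xi))/(sn)$, so that $\hat\rho$ minimizes $\hat L_{2s}+\Lambda$. Theorem 2 at $2s$ and at $s$, each with confidence $1-\xi/2$, gives for all $\rho$

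$$\bar L_{4s}(\hat\rho)\le\hat L_{2s}(\hat\rho)+\Lambda(\hat\rho)\le\hat L_{2s}(\rho)+\Lambda(\rho)\le\bar L_0(\rho)+2\Lambda(\rho).$$

Add $\mathbb E_\nu\ln(\nu/\bar p)$ to both sides and use $\ln(1+4s\Sigma)\le4s\Sigma$. □

### 5.2 General loss functions

Let $\phi:[0,1]\to\mathbb R$ be any bounded measurable loss of the predictive probability. Put $\sigma(a)=\sqrt a-\sqrt{1-a}$. This is an increasing bijection from $[0,1]$ to $[-1,1]$, and its increments are comparable to the Hellinger distance between Bernoulli distributions. Define

$$\mathrm{osc}_\phi(\delta)=\sup\{|\phi(a)-\phi(b)|:|\sigma(a)-\sigma(b)|\le\delta\}.$$

Subdividing intervals shows that $\mathrm{osc}_\phi(t\delta)\le\lceil t\rceil\,\mathrm{osc}_\phi(\delta)$.

**Lemma 8.** *In the setting of Section 4.1, $W\big((\sigma(m_i))_i\big)\le8e\sqrt{Kn}$.*

**Proof.** Choose $J$ with $2^J\ge1/m_i(\omega)$ whenever $m_i(\omega)>0$. Put $u_{i,-1}=1$, and apply Lemma 3 to $f_{ij}=2^{-j/2}(u_{i,j-1}-u_{ij})$. The differences lie in $[0,1]$ and their sum over $j$ is at most one. Hence $W(Y)\le\sqrt{2Kn}$.

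Suppose $m_i$ takes values $a>b$ at two points of $\Omega$, and let $k$ be as in Lemma 4. Telescoping and Cauchy–Schwarz give

$$\frac{k(a-b)}e\le(1-b)^k-(1-a)^k=\sum_{2^j\le k}2^{j/2}(Y_{ij}-Y'_{ij})\le\sqrt{2k}\,|Y_i-Y_i'| .$$

Since $k>1/(2a)$, we get $\sqrt a-\sqrt b\le(a-b)/\sqrt a\le2e|Y_i-Y_i'|$. By Lemma 2(c), $W((\sqrt{m_i})_i)\le4e\sqrt{Kn}$. Apply the same bound to $1-q_i$ and add. □

**Theorem 5.** *(a) Under Assumptions 1 and 2, with probability at least $1-\xi$, for all $\rho$,*

$$|(\mathbb E_\nu-\hat{\mathbb E})\phi(p_\rho)|\le130\,\mathrm{osc}_\phi\Big(\sqrt{\frac{KL(\rho,\pi)+\ln(e/\xi)}n}\Big).$$

*(b) For every $\phi$, $n$ and $K>0$, there are a cell model, a prior and a rule $\rho_D$ such that, almost surely,*

$$KL(\rho_D,\pi)\le K,\qquad(\mathbb E_\nu-\hat{\mathbb E})\phi(p_{\rho_D})\ge\tfrac15\,\mathrm{osc}_\phi\big(\sqrt{K/n}\big).$$

**Proof.** (a) Fix an integer $K\ge\ln(e/\xi)$. Put $\delta=\sqrt{K/n}$, $v=\mathrm{osc}_\phi(\delta)$, and

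$$\psi(a)=\inf_b\Big\{\phi(b)+\frac v\delta|\sigma(a)-\sigma(b)|\Big\}.$$

Then $\phi-v\le\psi\le\phi$, and $\psi$ is $(v/\delta)$-Lipschitz as a function of $\sigma$. Symmetrize, choose near-maximizers as in the proof of (10), and use Lemmas 2(c,d) and 8. For either sign,

$$\mathbb E\sup_{KL(\rho,\pi)\le K}\pm(\mathbb E_\nu-\hat{\mathbb E})\psi(p_\rho)\le\frac2n\cdot\frac{\sqrt2\,v}\delta\cdot8e\sqrt{Kn}\le62v .$$

The range of $\psi$ has length at most $2v/\delta$. By McDiarmid's inequality, each supremum exceeds $64v$ with probability at most $e^{-2K}$. Passing from $\psi$ to $\phi$ adds at most $v$.

The failure probabilities sum to at most $\xi$ over both signs and all $K$. Given $\rho$, take $K=\lceil KL(\rho,\pi)+\ln(e/\xi)\rceil$. Removing the ceiling costs at most a factor of two in the oscillation.

(b) We may assume the oscillation is positive. Put $\delta=\sqrt{K/(2n)}$. Choose $a,b$ with $|\sigma(a)-\sigma(b)|\le\delta$ and $\phi(b)-\phi(a)\ge\frac45\mathrm{osc}_\phi(\delta)$. Use $\beta=0$ and $2n$ equal cells, each with prior mean $c=(a+b)/2$. Give occupied cells posterior mean $a$ and empty cells posterior mean $b$. By (2), each cell costs at most

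$$\frac{(a-b)^2}{4c}+\frac{(a-b)^2}{4(1-c)}\le(\sqrt a-\sqrt b)^2+(\sqrt{1-a}-\sqrt{1-b})^2\le\delta^2 .$$

So $KL\le K$. At least half the cells are empty, so the gap is at least $\frac25\mathrm{osc}_\phi(\delta)\ge\frac15\mathrm{osc}_\phi(\sqrt{K/n})$. □

For example, fix $0<\alpha\le1$ and take $\phi(m)=1-m^\alpha$. For $1\le K\le n$, the optimal gap has order $(K/n)^{\min(\alpha,1/2)}$. No logarithm appears, even at the critical exponent $\alpha=1/2$. Approximating $\phi$ by ordinary Lipschitz functions gives only $(K/n)^{\alpha/2}$.

## 6 Related Work

### 6.1 Bounds on the predictive code-length

The question and its coding interpretation come from Masegosa (2019). Futami et al. (2021) and Ortega et al. (2022) develop other second-order bounds. Morningstar et al. (2022) reduce the Jensen gap by averaging several posterior draws, at the price of a remainder that grows with their number. Vassend (2026) bounds the predictive loss under a uniform sub-Gaussian assumption on the Jensen gap.

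McLatchie et al. (2025) and Javeed et al. (2026) study the excess risk of posteriors that minimize a penalized empirical code-length. For the log-loss, the former assume a rate of uniform convergence. The objective in Corollary 1 is a smoothed version of theirs.

The contraction approach uses the Rademacher bounds for KL balls of Meir and Zhang (2003) and Kakade et al. (2008). Sheth and Khardon (2020) study direct minimization of a smoothed log-loss. At smoothing level $s$, contraction gives a penalty of order $\sqrt\kappa/s$, while Theorem 2 has $\kappa/s$ after doubling the smoothing level.

The closest analogue of our first term is in online learning. Orseau et al. (2017) bound the regret of Soft-Bayes using a sum of likelihood ratios. Their result concerns one algorithm's predictions, while Theorem 3 holds for all posteriors. We know of no earlier bound on the mixture code-length that is shown to be optimal profile by profile.

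### 6.2 Voting classifiers

Schapire et al. (1998) analyze an average by sampling its members, and Lacasse et al. (2006) apply PAC-Bayes bounds to product posteriors. Larsen and Schalburg (2025) prove tight margin bounds for voting over finite classes. Our lower bounds use the familiar device of performing badly on unseen cells, as in the margin lower bounds of Grønlund et al. (2019).

### 6.3 Sources of the proof techniques

The width $W$ is the dual form of a coupling functional that goes back to Fernique (1976). The nested fractional moments in Lemma 3 resemble the recursion of Guerra (2003). The idea that several orders can share one information budget appears in multilevel diversity coding (Roche et al., 1997).

Lemma 5 is an entropy-increment argument in the spirit of Tao (2006), and its objective is the deterministic information bottleneck of Strouse and Schwab (2017). Van Handel (2018) uses penalized optimization at every scale to make chaining sums telescope. Symmetrization with a negative offset follows Liang et al. (2015).

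## 7 Conclusions and Future Works

For training code-lengths at most $B/2$, the generalization gap of a Bayesian mixture code is governed by $S+BM$. The term $S$ comes from small changes in the probabilities of many unseen samples. The term $BM$ comes from rare regions that the sample missed.

Three limitations remain. The constants produced by Lemma 6 are very large, so Theorems 2 and 3 give the order of the gap and are not yet useful numerical certificates. When training code-lengths approach $B$, the coefficients $B$ and $R$ in our upper and lower bounds no longer match. Finally, our optimality statement concerns bounds that use only the training profile and the KL divergence. Further statistics, such as the posterior variance in (3), can give better bounds for particular posteriors, and we have not determined their optimal use.
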